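# An inverse problem for the merging and splitting times of non-intersecting Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large $n$ limit of $n$ non-intersecting Brownian motions with $p$ starting points and $q$ ending points. We fix the fraction of paths at each point and assume that the bipartite graph of transitions is connected. The groups of paths then merge $p-1$ times and split $q-1$ times. We show that these $p+q-2$ times can be prescribed arbitrarily in $(0,1)$ and that, at a given temperature, they determine the spacings of the starting and ending points. The correspondence is a real analytic diffeomorphism. Widening any one spacing delays every merger and advances every splitting.

At each time there is a single critical temperature below which there are $p+q-1$ groups, and we bound it explicitly from both sides. Below it, the limiting distribution minimizes the graph-based energy of Delvaux and Kuijlaars among vectors of measures with ordered supports. An example shows that, contrary to their expectation, the ordering cannot be omitted.

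## 1. Introduction

Consider many Brownian motions on the line that leave from $p$ points at time $0$, arrive at $q$ points at time $1$, and are conditioned not to meet in between. The paths travel in groups. For $p=q=1$ there is one group, which fills an ellipse. If only one of $p$ and $q$ exceeds one, the model is equivalent to the Gaussian Unitary Ensemble with external source. The groups then only merge or only split. The times of these events follow from Pastur's equation [5], and each event is a cusp with Pearcey statistics [1].

For $p,q\ge2$ both kinds of events occur, and they influence each other. The limiting distribution solves a variational problem [11, 12, 16] for which few explicit solutions are known; see [15] for a recent account and a numerical method. Special cases with $p=q=2$ were analyzed in [7, 9].

For general $p$ and $q$, Delvaux and Kuijlaars [8] attached a bipartite graph to the model. For a connected graph and sufficiently small temperature, they proved that there are $p+q-1$ groups at a given time and that these solve a vector equilibrium problem. They also noted that for $p=q=2$ there are two scenarios, since the splitting may come before or after the merger.

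This suggests a question that does not seem to have been considered. *Which timetables of mergers and splittings can occur, and does the timetable tell us where the paths start and end?* We answer it for all connected graphs. At a given temperature every timetable occurs, and it does so for exactly one choice of spacings.

Our proof also shows how the timetable depends on the temperature. We use this to decide how far the equilibrium problem of [8] remains valid.

## 2. Statement of results

### 2.1. Assumptions

Let $p\ge2$, $q\ge1$ and $N=p+q$. The starting points are $a_1>\dots>a_p$ and the ending points are $b_1>\dots>b_q$. We take $n$ non-intersecting Brownian bridges on $[0,1]$ with variance parameter $T/n$, where $T>0$ is the temperature. Of these, $n_k$ start at $a_k$ and $m_l$ end at $b_l$, with
$$n_k/n\to r_k>0,\qquad m_l/n\to s_l>0 .$$
The fractions $r_k$ and $s_l$ are kept fixed.

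As in [8], the *transition number* $t_{k,l}$ is the limiting fraction of paths from $a_k$ to $b_l$. Thus $(t_{k,l})$ is the unique non-negative matrix with row sums $r_k$ and column sums $s_l$ such that
$$t_{k',l}\,t_{k,l'}=0\qquad\text{for }k<k',\ l<l'. \tag{2.1}$$
The graph $G$ has an edge from $a_k$ to $b_l$ whenever $t_{k,l}>0$. The following assumption is in force throughout.

**Assumption 2.1.** The graph $G$ is connected. Equivalently, $r_1+\dots+r_k\ne s_1+\dots+s_l$ for $1\le k<p$ and $1\le l<q$.

The positive entries of $(t_{k,l})$ then form a right-down path $(k(i),l(i))$, $i=1,\dots,N-1$, from $(1,1)$ to $(p,q)$. We put
$$\tau_i=t_{k(i),l(i)},\qquad M_i=\tau_1+\dots+\tau_i,\qquad M_0=0 .$$
For $i=1,\dots,N-2$, *step* $i$ leads from the $i$th entry $(k,l)$ of the path to the next one. Its *spacing* is
$$g_i=\begin{cases}a_k-a_{k+1}&\text{for a vertical step, to }(k+1,l),\\ b_l-b_{l+1}&\text{for a horizontal step, to }(k,l+1).\end{cases}$$
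In the first case $M_i=r_1+\dots+r_k$, and in the second $M_i=s_1+\dots+s_l$. The vector $g=(g_i)$ determines the starting points and the ending points, each up to a translation.

### 2.2. The timetable

A preparatory result defines the times that we study.

**Proposition 2.2.** *For all $T>0$ and $t\in(0,1)$, the empirical measure of the paths at time $t$ converges weakly, in probability, to a measure with a continuous density $\rho_t$ supported on finitely many bounded intervals.*

*There are numbers $\theta_1,\dots,\theta_{N-2}\in(0,1)$, depending on $g$ and $T$, with the following property. Call gap $i$ open at time $t$ if*
$$t<\theta_i\quad\text{(vertical step)},\qquad 1-t<\theta_i\quad\text{(horizontal step)}. \tag{2.2}$$
*Then the gaps between the intervals of the support correspond one-to-one to the open gaps, and the mass to the right of gap $i$ is $M_i$. When equality holds in (2.2), $\rho_t$ vanishes like a cube root at the point with mass $M_i$ to its right.*

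So a vertical step gives a merger at time $\theta_i$, and a horizontal step gives a splitting at time $1-\theta_i$. In both cases $\theta_i$ is the lifetime of gap $i$. We call $\theta=(\theta_i)$ the *timetable*. The following is our main result.

**Theorem 2.3.** *Let $G$ be connected and fix $T>0$.*

*(a) The map $g\mapsto\theta$ is a real analytic diffeomorphism from $(0,\infty)^{N-2}$ onto $(0,1)^{N-2}$. More generally, for every $J\subset\{1,\dots,N-2\}$ the map*
$$g\mapsto\big((\theta_i)_{i\in J},\,(g_i)_{i\notin J}\big)$$
*is a real analytic diffeomorphism onto $(0,1)^{|J|}\times(0,\infty)^{N-2-|J|}$.*

*(b) We have $\partial\theta_i/\partial g_j>0$ for all $i$ and $j$.*

In particular, all $(p+q-2)!$ orders of the events occur, and the spacings that produce a given order form an open cell. For each $t\in(0,1)$ there is exactly one $g$ for which all events take place at time $t$.

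### 2.3. Dependence on the temperature

Now fix the starting and ending points, and write
$$\theta_i=\frac1{1+T\kappa_i(T)} .$$

**Theorem 2.4.** *Let $G$ be connected. Each function $\kappa_i$ is continuous and non-decreasing. For a vertical step from $(k,l)$ to $(k+1,l)$,*
$$\lim_{T\to0}\kappa_i=\min_{a_{k+1}<x<a_k}\sum_{j=1}^p\frac{t_{j,l}}{(x-a_j)^2},\qquad 
\lim_{T\to\infty}\kappa_i=\min_{a_{k+1}<x<a_k}\sum_{j=1}^p\frac{r_j}{(x-a_j)^2}. \tag{2.3}$$
*For a horizontal step from $(k,l)$ the same holds on $(b_{l+1},b_l)$, with $b_j,t_{k,j},s_j$ in place of $a_j,t_{j,l},r_j$. For every step and all $T>0$,*
$$\big(\tau_i^{1/3}+\tau_{i+1}^{1/3}\big)^3\le g_i^2\,\kappa_i(T)\le\big(M_i^{1/3}+(1-M_i)^{1/3}\big)^3 . \tag{2.4}$$

Put $x_i(t)=(1-t)a_{k(i)}+tb_{l(i)}$ and $d_i=x_i(t)-x_{i+1}(t)$. For both kinds of step, (2.2) says that $Tt(1-t)g_i^2\kappa_i(T)<d_i^2$. This gives the following.

**Corollary 2.5.** *Let $G$ be connected and $t\in(0,1)$. There is a number $T_{\rm crit}(t)$ such that the support of $\rho_t$ has $p+q-1$ components if and only if $T<T_{\rm crit}(t)$. It satisfies*
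$$\min_i\frac{d_i^2}{\big(M_i^{1/3}+(1-M_i)^{1/3}\big)^3}\le t(1-t)\,T_{\rm crit}(t)\le\min_i\frac{d_i^2}{\big(\tau_i^{1/3}+\tau_{i+1}^{1/3}\big)^3}.$$

### 2.4. Equilibrium problem

The energy functional of [8] is
$$E(\mu)=\sum_{i,j=1}^{N-1}c_{i,j}\iint\log\frac1{|x-y|}\,d\mu_i(x)\,d\mu_j(y)+\frac1T\sum_{i=1}^{N-1}\int V_i\,d\mu_i,\qquad V_i(x)=\frac{(x-x_i(t))^2}{2t(1-t)} .$$
Here $c_{i,i}=1$, $c_{i,j}=1/2$ if the distinct edges $i$ and $j$ share a vertex, and $c_{i,j}=0$ otherwise. Each $\mu_i$ is a compactly supported measure on $\mathbb R$ of mass $\tau_i$. We call $\mu$ *ordered* if $\max\operatorname{supp}\mu_{i+1}\le\min\operatorname{supp}\mu_i$ for all $i$.

Let $\mu^*$ be obtained by cutting $\rho_t(x)\,dx$, from right to left, into pieces of masses $\tau_1,\dots,\tau_{N-1}$. By [8, Theorem 2.4], $\mu^*$ minimizes $E$ among all vectors when $T$ is small enough. The authors of [8] expected this to persist as long as there are $p+q-1$ groups. This is true for ordered vectors and false in general.

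**Theorem 2.6.** *Let $G$ be connected and $t\in(0,1)$.*

*(a) If $T<T_{\rm crit}(t)$, then $\mu^*$ is the unique minimizer of $E$ among ordered vectors.*

*(b) If $T>T_{\rm crit}(t)$, then $\mu^*$ does not minimize $E$ among ordered vectors.*

*(c) There is an example with $p=q=2$, $t=1/2$ and $T<T_{\rm crit}(t)$ in which $\mu^*$ does not minimize $E$ among all vectors.*

All our results concern the limiting density. We do not study the local statistics at the cusps.

### 2.5. Special cases and comparison with earlier work

For $q=1$ the two limits in (2.3) agree, and we recover the known formula for the merging times [5]. Theorem 2.3(a) is then a statement about the interval minima of $\sum_j r_j(x-a_j)^{-2}$. In this case it is a close relative of the homeomorphism theorem for sums of translates of Farkas, Nagy and Révész [10]. Like them, we combine local invertibility with properness. For $p,q\ge2$ the function whose extrema give the timetable depends on $g$ only through a nonlinear system of equations.

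For $p=q=2$ the two scenarios of [8] correspond to the triangles $\theta_1+\theta_2>1$ and $\theta_1+\theta_2<1$.

Aggarwal and Huang [3] constructed a coupling under which the distances between paths increase with those in the boundary data. Theorem 2.3(b) is a strict counterpart of this for the timetable.

### 2.6. About the proofs and outline of the paper

We describe the limit by a rational solution of the complex Burgers equation. This idea is not new. It is standard for dimer models [14], and Riemann surfaces of genus zero appear for Brownian bridges in [8, 13].

The main step concerns a deformation of this solution that fixes the timetable to first order. It produces a weighted average with $N-1$ critical points. Section 3 shows that a non-constant average of this kind has at most $N-2$.

Section 4 constructs the rational solutions and studies their deformations. Section 5 proves Proposition 2.2, Section 6 proves Theorems 2.3 and 2.4, and Section 7 proves Theorem 2.6.

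## 3. Critical points of inverse square averages

Take distinct real *nodes* $w_1,\dots,w_N$, *weights* $C_m>0$ and real *values* $\gamma_m$. For complex $w$ put
$$W(w)=\sum_{m}\frac{C_m}{|w-w_m|^2},\qquad h(w)=\frac1{W(w)}\sum_m\frac{\gamma_mC_m}{|w-w_m|^2}. \tag{3.1}$$
The function $h$ is known as Shepard's interpolant. It is real analytic also at the nodes, with $h(w_m)=\gamma_m$.

A substitution $w\mapsto-1/(w-w_*)$, with $w_*$ real and not a node, gives a function of the same form with other nodes and weights. So $h$ is real analytic on the Riemann sphere. Here and below, local statements at $w=\infty$ are read in such a coordinate. Since $h(\bar w)=h(w)$, a critical point of the restriction of $h$ to the real line is a critical point on the sphere.

The following proof is an index count of the type used for elliptic equations in the plane [4].

**Lemma 3.1.** *Suppose that the $\gamma_m$ are not all equal. Apart from the nodes, $h$ has at most $N-2$ critical points on the sphere, and none of them is a local extremum. If there are exactly $N-2$, then at each real one the second derivative along the real line is non-zero.*

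*Proof.* Fix a point $w_0$, which we may assume finite, and put
$$R(w)=-\sum_m\frac{(\gamma_m-h(w_0))\,C_m}{w-w_m}.$$
This is a non-constant real rational function. It is regular at $w_0$ even if $w_0$ is a node, and
$$h(w)-h(w_0)=\frac{\operatorname{Im}R(w)}{W(w)\operatorname{Im}w}.$$
Let $d\ge1$ be the order of the zero of $R-R(w_0)$ at $w_0$, and write $w=w_0+\varrho e^{\mathrm i\phi}$. Up to a non-zero factor, the leading Taylor term of $h-h(w_0)$ is $\varrho^\nu\Theta(\phi)$, with the following data.

| $w_0$ | $\nu$ | $\Theta(\phi)$ | zeros of $\Theta$ on the circle |
|---|---|---|---|
| not real | $d$ | $\sin(d\phi+\phi_0)$ | $2d$ |
| real, not a node | $d-1$ | $\sin d\phi/\sin\phi$ | $2(d-1)$ |
| a node | $d+1$ | $\sin d\phi/\sin\phi$ | $2(d-1)$ |

All these zeros are simple. Also $\nu\ge1$, and $w_0$ is critical exactly when $\nu\ge2$.

The gradient of the leading term is $\varrho^{\nu-1}e^{\mathrm i\phi}(\nu\Theta+\mathrm i\Theta')$. The last factor does not vanish, and it crosses the imaginary axis clockwise at each zero of $\Theta$. So every critical point is isolated, and its index is one minus half the number of zeros.

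Hence a node has index at most $1$. Any other critical point has index $1-\nu\le-1$, and it is not an extremum because $\Theta$ changes sign. By the Poincaré–Hopf theorem the indices add up to $2$. So there are at most $N-2$ critical points besides the nodes, and equality forces $\nu=2$ at each of them. At a real one we then have $d=3$ and $\Theta(0)\neq0$. ∎

## 4. Rational spectral curves

### 4.1. Definition and the time function

**Definition 4.1.** A *curve* is a pair of rational functions
$$X(w)=X_0+\sum_{l=1}^q\frac{B_l}{w-v_l},\qquad Y(w)=Y_0-\sum_{k=1}^p\frac{A_k}{w-u_k},$$
with $X_0,Y_0\in\mathbb R$, $A_k,B_l>0$ and $v_q<\dots<v_1<u_1<\dots<u_p$, such that the matrix
$$\Pi_{k,l}=\frac{A_kB_l}{T(u_k-v_l)^2}$$
has row sums $r_k$ and column sums $s_l$. Its starting and ending points are
$$a_k=X(u_k),\qquad b_l=Y(v_l).$$

Both sequences are strictly decreasing. We use the $u_k$ and $v_l$ as nodes, with weights $A_k$ and $B_l$. Put
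$$W_A=\sum_k\frac{A_k}{|w-u_k|^2},\qquad W_B=\sum_l\frac{B_l}{|w-v_l|^2},\qquad W=W_A+W_B,\qquad \chi=\frac{W_B}W .$$

The nodes cut $\mathbb R\cup\{\infty\}$ into $N$ open arcs. Let $I_0=(v_1,u_1)$, and let $I_{N-1}$ be the arc through $\infty$. If step $i$ starts at $(k,l)$, let $I_i=(u_k,u_{k+1})$ for a vertical step and $I_i=(v_{l+1},v_l)$ for a horizontal step.

**Lemma 4.2.** *The function $\chi$ has exactly one critical point $\zeta_i$ in each of $I_1,\dots,I_{N-2}$, and $\chi''(\zeta_i)\ne0$ along the real line. Apart from the nodes, it has no other critical points on the sphere.*

*Proof.* The function $\chi$ has the form (3.1), with value $0$ at each $u_k$ and $1$ at each $v_l$. Rolle's theorem gives a critical point in each of these $N-2$ arcs. Now apply Lemma 3.1. ∎

We define the timetable of a curve by
$$\theta_i=\chi(\zeta_i)\quad\text{(vertical step)},\qquad\theta_i=1-\chi(\zeta_i)\quad\text{(horizontal step)}. \tag{4.1}$$
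Section 5 shows that this is the timetable of the paths.

For $0<t<1$ let $z_t=(1-t)X+tY$. Then
$$\operatorname{Im}z_t=(t-\chi)\,W\operatorname{Im}w,\qquad\text{and}\qquad z_t'=(t-\chi)\,W\ \text{ on }\mathbb R. \tag{4.2}$$
The first identity and Lemma 4.2 give
$$z_t'(w)\ne0\qquad\text{if }w\notin\mathbb R\text{ and }\chi(w)=t. \tag{4.3}$$
Since $X'<0$ on $\mathbb R$, it follows that $X'$ and $Y'$ have no common zero in $\mathbb C$.

### 4.2. The matrix $\Pi$

Put $P_{k,k'}=\sum_l\sqrt{\Pi_{k,l}\Pi_{k',l}}$ and $Q_{l,l'}=\sum_k\sqrt{\Pi_{k,l}\Pi_{k,l'}}$. These numbers are at most $1$. For $k<k'$ and $l<l'$, Definition 4.1 gives
$$a_k-a_{k'}=T\,\frac{u_{k'}-u_k}{\sqrt{A_kA_{k'}}}\,P_{k,k'},\qquad b_l-b_{l'}=T\,\frac{v_l-v_{l'}}{\sqrt{B_lB_{l'}}}\,Q_{l,l'}. \tag{4.4}$$
Using the identity $(u'-v)(u-v')-(u-v)(u'-v')=(u'-u)(v-v')$, we obtain
$$\frac1{\sqrt{\Pi_{k',l}\Pi_{k,l'}}}-\frac1{\sqrt{\Pi_{k,l}\Pi_{k',l'}}}=\frac{(a_k-a_{k'})(b_l-b_{l'})}{T\,P_{k,k'}\,Q_{l,l'}}. \tag{4.5}$$
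The next lemma uses that $G$ is connected.

**Lemma 4.3.** *There is $\delta>0$, depending only on the $r_k$ and $s_l$, such that every curve satisfies*
$$K^{-1}r_ks_l\le\Pi_{k,l}\le K\,r_ks_l,\qquad K=\exp\frac{2(a_1-a_p)(b_1-b_q)}{\delta^2T}.$$

*Proof.* By (4.5), $\Pi$ lies in the compact set of non-negative matrices with the given row and column sums that satisfy
$$\Pi_{k',l}\Pi_{k,l'}\le\Pi_{k,l}\Pi_{k',l'}\qquad(k<k',\ l<l'). \tag{4.6}$$
Suppose that a matrix in this set has $P_{k,k+1}=0$. Let $l$ be the last column with $\Pi_{k,l}>0$, and let $m$ be the first with $\Pi_{k+1,m}>0$. If $m\le l$, then $\Pi_{k+1,l}>0$ by (4.6), which is impossible. So $m>l$.

Again by (4.6), rows $1,\dots,k$ vanish after column $l$, and the other rows vanish before column $m$. Hence $r_1+\dots+r_k=s_1+\dots+s_l$, contrary to Assumption 2.1. The same argument applies to columns. By compactness, all $P_{k,k+1}$ and $Q_{l,l+1}$ are at least some $\delta>0$.

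Now (4.5) gives
$$1\le\frac{\Pi_{k,l}\Pi_{k+1,l+1}}{\Pi_{k+1,l}\Pi_{k,l+1}}\le\exp\frac{2(a_k-a_{k+1})(b_l-b_{l+1})}{\delta^2T}.$$
Multiplying these inequalities, we see that $\Pi_{k,l}\Pi_{k',l'}$ and $\Pi_{k',l}\Pi_{k,l'}$ differ by a factor at most $K$, for all indices. Summation over $k'$ and $l'$ finishes the proof. ∎

### 4.3. Deformations

Consider a smooth one-parameter family of curves with $T$, $r_k$ and $s_l$ fixed. A dot denotes the derivative with respect to the parameter, at fixed $w$.

**Lemma 4.4.** *Let $h$ be the function (3.1) with values $\dot a_k$ at $u_k$ and $\dot b_l$ at $v_l$. On the real line,*
$$\dot XY'-\dot YX'=Wh. \tag{4.7}$$
*Moreover,*
$$\dot\theta_i=\mp\,\frac{h'(\zeta_i)}{W(\zeta_i)}, \tag{4.8}$$
*with the upper sign for a vertical step and the lower sign for a horizontal step.*

*Proof.* The left side of (4.7) is rational and vanishes at infinity. Its principal part at $u_k$ is
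$$\frac{A_k\big(\dot X(u_k)+\dot u_kX'(u_k)\big)}{(w-u_k)^2}+\frac{\dot A_kX'(u_k)+A_k\big(\dot X'(u_k)+\dot u_kX''(u_k)\big)}{w-u_k}.$$
The first numerator is $A_k\dot a_k$. The second is the derivative of $A_kX'(u_k)=-Tr_k$, so it is zero. In the same way, the principal part at $v_l$ is $B_l\dot b_l/(w-v_l)^2$. This proves (4.7).

On the real line $Y'=(1-\chi)W$ and $X'=-\chi W$, so $h=(1-\chi)\dot X+\chi\dot Y$. Since $\chi'(\zeta_i)=0$, we have $h'=(1-\chi)\dot X'+\chi\dot Y'$ at $\zeta_i$. Differentiating the identity $(1-\chi)X'+\chi Y'=0$ with respect to the parameter shows that this equals $-\dot\chi W$. Finally, $\dot\chi(\zeta_i)$ is the derivative of the critical value $\chi(\zeta_i)$. ∎

Fix $T$, and let $\mathcal M$ be the set of curves with
$$v_q=-1,\quad u_1=0,\quad u_p=1,\quad X_0=Y_0=0 .$$
Sinkhorn's theorem [18] says that a matrix with positive entries can be given prescribed positive row and column sums, of equal total, by rescaling its rows and columns. The factors are unique up to $(A,B)\mapsto(cA,B/c)$. So the nodes and $A_1$ can be chosen freely, and they determine the curve.

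The dependence is real analytic by the implicit function theorem. Indeed, a variation of the weights alone that preserves all row and column sums satisfies $\sum\Pi_{k,l}(\dot A_k/A_k+\dot B_l/B_l)^2=0$, so it vanishes if $\dot A_1=0$. Thus $\mathcal M$ is a connected real analytic manifold of dimension $N-2$. By Lemma 4.2 the $\theta_i$ are real analytic on $\mathcal M$.

**Proposition 4.5.** *For every $J\subset\{1,\dots,N-2\}$, the map $\Phi_J=\big((\theta_i)_{i\in J},(g_i)_{i\notin J}\big)$ on $\mathcal M$ has an invertible differential everywhere.*

*Proof.* Take a tangent vector in the kernel. Adding parameter-dependent constants to $X$ and $Y$ changes neither $g$ nor $\theta$, so we may arrange that $\dot a_1=\dot b_1=0$.

For $i\in J$, (4.8) gives $h'(\zeta_i)=0$. For $i\notin J$, and also for $i=0$, the function $h$ takes equal values at the two ends of $I_i$. So $h$ has a critical point in each of the $N-1$ arcs $I_0,\dots,I_{N-2}$. By Lemma 3.1 it is constant, and hence zero.

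By (4.7), $\dot X/X'=\dot Y/Y'$. This rational function has the finite values $-\dot u_k$ and $-\dot v_l$ at the nodes. It has no other finite poles, because $X'$ and $Y'$ have no common zero, and it is $O(w^2)$ at infinity. So it is a polynomial of degree at most two that vanishes at the three fixed nodes. Hence $\dot X=\dot Y=0$, and the tangent vector is zero. ∎

### 4.4. Existence

We use Hadamard's theorem: a proper local diffeomorphism from a connected manifold to a simply connected one is a diffeomorphism.

**Proposition 4.6.** *The map $\Phi_\emptyset=g$ is a diffeomorphism from $\mathcal M$ onto $(0,\infty)^{N-2}$.*

*Proof.* Only properness remains to be shown. Let $g$ range over a compact set. Call a positive quantity *controlled* if it stays bounded away from $0$ and $\infty$.

By Lemma 4.3 all $\Pi_{k,l}$ are controlled, and hence so are all $P_{k,k'}$ and $Q_{l,l'}$. By the definition of $\Pi$ and (4.4), $|w-w'|/\sqrt{CC'}$ is controlled for any two nodes $w,w'$ with weights $C,C'$.

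Applied to the three fixed nodes, this shows that their weights are controlled. For any other node $w$, both $(1+w)/\sqrt C$ and $(1-w)/\sqrt C$ are then controlled, and by addition so is $C$. Thus all weights and all distances between nodes are controlled, and the curve stays in a compact subset of $\mathcal M$. ∎

After a choice of $X_0$ and $Y_0$, we therefore have a curve for any starting and ending points and any $T>0$.

## 5. Proof of Proposition 2.2

Fix any curve with the given starting and ending points. In this section, open gaps are defined by (2.2) and (4.1).

### 5.1. Construction of the density

Put $f=Y-X$, so that $z_t=X+tf$ and $\operatorname{Im}f=W\operatorname{Im}w$. The differential $f\,dX$ has residue $Tr_k$ at $u_k$ and $-Ts_l$ at $v_l$, and no other poles. Let $L$ be its primitive in the closed upper half-plane minus the nodes, with base point in $I_0$. Then $L_t=L+tf^2/2$ satisfies
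$$dL_t=f\,dz_t,\qquad \operatorname{Im}L_t=-\pi TM_i\ \text{ on }I_i\quad(0\le i\le N-1). \tag{5.1}$$

Let $\Gamma_t=\{w:\operatorname{Im}w>0,\ \chi(w)=t\}$. For a vertical step $i$, let $\Lambda_{t,i}=\{w\in I_i:\chi(w)\ge t\}$. For a horizontal step, and for $i=0$ and $i=N-1$, let $\Lambda_{t,i}=\{w\in I_i:\chi(w)\le t\}$.

**Lemma 5.1.** *The function $z_t$ maps $\Lambda_t=\Gamma_t\cup\bigcup_i\Lambda_{t,i}$ bijectively onto $\mathbb R$.*

*Proof.* By (4.2) and (4.3), $\Gamma_t$ consists of smooth curves on which $z_t$ is real and strictly monotone. So it contains no closed curves. It consists of arcs that join real critical points of $z_t$, and we orient them so that $z_t$ decreases.

One arc starts at each non-degenerate local minimum of $z_t$ on the real line, and one arc ends at each non-degenerate local maximum. At a double zero of $z_t'$ one arc ends and another starts. By (4.2) and Lemma 4.2, the real critical points are as follows.

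- On $I_0$ there is one, a minimum. Along $\Lambda_{t,0}$, $z_t$ decreases from $+\infty$ to this minimum.
- On $I_{N-1}$ there is one, a maximum. Along $\Lambda_{t,N-1}$, $z_t$ decreases from this maximum to $-\infty$.
- If gap $i$ is open, then $I_i$ contains one maximum and one minimum, and $z_t$ decreases from the first to the second along $\Lambda_{t,i}$. If equality holds in (2.2), they coalesce to a double zero of $z_t'$ at $\zeta_i$. Otherwise $I_i$ contains no critical point and $\Lambda_{t,i}$ is empty.

By (5.1), $-\operatorname{Im}L_t$ increases strictly along each arc. So an arc that starts on $I_i$ ends on some $I_j$ with $j>i$. Tracing the arcs backwards, we see that they all belong to the single chain that begins on $I_0$ and ends on $I_{N-1}$. Hence $\Lambda_t$ is one path, along which $z_t$ decreases from $+\infty$ to $-\infty$. ∎

Let $w(t,x)\in\Lambda_t$ be the preimage of $x$. It is jointly continuous. Indeed, if $(t_j,x_j)\to(t,x)$, then a limit point of $w(t_j,x_j)$ is not a pole of $z_t$, so it lies in $\Lambda_t$ and is mapped to $x$. Define $S$ and the real functions $\omega$ and $\rho$ by
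$$S(t,x)=L_t(w(t,x)),\qquad f(w(t,x))=\omega_t(x)+\mathrm i\pi T\rho_t(x).$$
Where $z_t'(w(t,x))\ne0$, implicit differentiation gives
$$\partial_xS=f,\qquad\partial_tS=-\tfrac12f^2. \tag{5.2}$$

The remaining points have the form $(\chi(w),z_{\chi(w)}(w))$ with $w$ real. Both coordinates are non-constant rational functions of $w$, so each horizontal or vertical line contains finitely many such points. Since $S$ and $f(w(t,x))$ are continuous, $S$ is of class $C^1$ and (5.2) holds on all of $(0,1)\times\mathbb R$.

The imaginary part of (5.2) shows that $\partial_t\rho+\partial_x(\rho\omega)=0$ in the weak sense, and that
$$\int_x^\infty\rho_t(y)\,dy=-\frac{\operatorname{Im}S(t,x)}{\pi T}.$$
By (5.1), $\rho_t$ is a probability density. It is positive exactly on $z_t(\Gamma_t)$, and it has the gaps described in Proposition 2.2. Since $f'=W>0$ on the real line, $\rho_t$ vanishes like a square root at the image of a simple real zero of $z_t'$, and like a cube root at the image of a double one.

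As $t\to0$, the set $\Gamma_t$ shrinks to the nodes $u_k$, and $z_{\chi(w)}(w)\to a_k$ as $w\to u_k$. So for small $t$ the support consists of $p$ intervals of masses $r_k$, which shrink to the points $a_k$. The corresponding statement holds as $t\to1$.

### 5.2. Identification with the limit

We use three known facts about $n$ non-intersecting bridges with variance parameter $T/n$.

**(F1)** Suppose that their initial and final configurations on $[t',t'']$ are uniformly bounded, and that the empirical measures of these converge to measures with bounded densities. Among the weak solutions of $\partial_t\tilde\rho+\partial_x(\tilde\rho\tilde\omega)=0$ with these boundary values, the action
$$\int_{t'}^{t''}\!\!\int\Big(\tilde\rho\,\tilde\omega^2+\frac{\pi^2T^2}3\,\tilde\rho^3\Big)\,dx\,dt$$
has a unique minimizer, which has bounded support. The empirical measure at time $t$ converges in probability to the minimizing $\tilde\rho_t(x)\,dx$. See [12] and [11, Theorem 2.1]; for the formulation with bridges see [13, Theorem 2.1] and [2, Section 3].

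**(F2)** Two such families whose boundary data are ordered coordinatewise can be coupled so that their paths are ordered in the same way [6, Lemmas 2.6 and 2.7].

**(F3)** The paths are the eigenvalues of a Hermitian Brownian motion conditioned on its final spectrum. So at time $t$ they are distributed as the eigenvalues of
$$(1-t)D_a+tUD_bU^*+\sqrt{Tt(1-t)}\,H.$$
Here $D_a$ and $D_b$ are the diagonal matrices of boundary data, $U$ is a random unitary matrix, and $H$ is a GUE matrix with $\|H\|\to2$ in probability.

We first show that $(\rho,\omega)$ is the minimizer in (F1) on $[\varepsilon,1-\varepsilon]$ for its own boundary values. By (5.2), $\varphi=\operatorname{Re}S$ satisfies $\partial_x\varphi=\omega$ and $2\partial_t\varphi=\pi^2T^2\rho^2-\omega^2$. Convexity of the square and the cube gives
$$\tilde\rho\,\tilde\omega^2+\frac{\pi^2T^2}3\tilde\rho^3\ \ge\ 2\tilde\rho\,\big(\partial_t\varphi+\tilde\omega\,\partial_x\varphi\big)-\frac{2\pi^2T^2}3\rho^3,$$
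with equality for $(\tilde\rho,\tilde\omega)=(\rho,\omega)$. For a competitor with bounded support and finite action, the continuity equation shows that the integral of the right side depends only on the boundary values. This proves the claim.

Now let $\varepsilon$ be small. Choose deterministic configurations with $n_k$ points in the $k$th interval of $\operatorname{supp}\rho_\varepsilon$ and with empirical measures tending to $\rho_\varepsilon$. Do the same at time $1-\varepsilon$. By (F1), the bridges between these configurations have limiting density $\rho_t$.

By (F3), Weyl's inequality and the end of Section 5.1, the original paths at times $\varepsilon$ and $1-\varepsilon$ are within a distance $\Delta(\varepsilon)$ of these configurations with probability tending to one. Here $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$.

Condition on the positions at these two times, and apply (F2) to the comparison bridges shifted by $\pm\Delta(\varepsilon)$. The fraction of paths below $x$ at time $t$ then lies asymptotically between the two numbers $\int_{-\infty}^{x\pm\Delta(\varepsilon)}\rho_t$. Letting $\varepsilon\to0$ completes the proof. ∎

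## 6. Proofs of Theorems 2.3 and 2.4

Time reversal interchanges the two kinds of step. So in Sections 6.1 and 6.2 we may assume that step $i$ is vertical, from $(k,l)$ to $(k+1,l)$.

### 6.1. Proof of Theorem 2.3(b)

For a node $w_m$ with weight $C_m$ put
$$\xi(w_m)=\frac1{\zeta_i-w_m},\qquad\bar\xi=\frac{\sum_m C_m\xi(w_m)^3}{\sum_m C_m\xi(w_m)^2},\qquad e(w_m)=\frac{2C_m\,\xi(w_m)^2\big(\xi(w_m)-\bar\xi\big)}{W(\zeta_i)^2}.$$
Differentiating (3.1) and using (4.8), we find
$$\frac{\partial\theta_i}{\partial a_j}=e(u_j),\qquad\frac{\partial\theta_i}{\partial b_j}=e(v_j).$$
Both sequences sum to zero, because $\theta_i$ depends only on the spacings. For the second sequence this implies $\xi(v_q)\le\bar\xi\le\xi(v_1)$, with strict inequalities if $q\ge2$.

Since $u_k<\zeta_i<u_{k+1}$, we have
$$\xi(u_j)>\xi(v_1)>\dots>\xi(v_q)>0>\xi(u_{j'})\qquad(j\le k<j').$$
So the sequence $e(u_1),\dots,e(u_p)$ begins with a positive term, ends with a negative term, and changes sign once. The same holds for $e(v_1),\dots,e(v_q)$ if $q\ge2$. Hence all proper initial sums of both sequences are positive.

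Increasing one spacing amounts to raising $a_1,\dots,a_j$, or $b_1,\dots,b_j$, by a common amount. So these initial sums are the derivatives of $\theta_i$ with respect to the spacings. ∎

### 6.2. Proof of Theorem 2.4

By (4.1),
$$\kappa_i=\min_{I_i}\frac{W_A}{T\,W_B}.$$
Replacing $Y$ by $cY$ multiplies $W_A$, $T$ and the ending points by $c$, and leaves $\kappa_i$ unchanged. So $\kappa_i$ depends on $T$ and the ending points only through the ratios $b_j/T$. It is therefore continuous in $T$, and non-decreasing by Theorem 2.3(b).

To find the limits we use the coordinate $y=B_l/(w-v_l)$. Let $y_j$ be its value at $u_j$. By (4.4),
$$y_j-y_{j+1}=(a_j-a_{j+1})\,\frac{\sqrt{\Pi_{j,l}\Pi_{j+1,l}}}{P_{j,j+1}}. \tag{6.1}$$
On $I_i$ write $y=(1-\lambda)y_k+\lambda y_{k+1}$ with $0<\lambda<1$. Dividing both $W_A$ and $W_B$ by $B_l/(w-v_l)^2$ gives
$$\frac{W_A}{T\,W_B}=\frac{\sum_j\Pi_{j,l}\,(y-y_j)^{-2}}{\sum_m\Big((1-\lambda)\sqrt{\Pi_{k,l}/\Pi_{k,m}}+\lambda\sqrt{\Pi_{k+1,l}/\Pi_{k+1,m}}\Big)^{-2}}. \tag{6.2}$$
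For the denominator we used that $(w-v_m)/(w-v_l)$ is an affine function of $y$. Put $x=(1-\lambda)a_k+\lambda a_{k+1}$.

*The limit $T\to\infty$.* Lemma 4.3 gives $\Pi_{j,m}\to r_js_m$. Then $y_j-y_{j+1}\to s_l(a_j-a_{j+1})$, and the denominator in (6.2) tends to $1/s_l$. So (6.2) tends to $\sum_jr_j(x-a_j)^{-2}$.

*The limit $T\to0$.* By (4.5), every limit point of $\Pi$ satisfies (2.1). Hence $\Pi_{j,m}\to t_{j,m}$. For $m\ne l$, at least one of $t_{k,m}$ and $t_{k+1,m}$ is zero, so the denominator in (6.2) tends to $1$.

The indices $j$ with $t_{j,l}>0$ are consecutive and include $k$ and $k+1$. Two rows of $(t_{j,m})$ share at most one column of their supports, so (6.1) gives $y_j-y_{j+1}\to a_j-a_{j+1}$ within this range. The other terms of the numerator tend to zero, since the corresponding $y_j$ lie outside $[y_{k+1},y_k]$. So (6.2) tends to $\sum_jt_{j,l}(x-a_j)^{-2}$.

In both cases the convergence is locally uniform in $\lambda\in(0,1)$. Moreover $\Pi_{k,l}$ and $\Pi_{k+1,l}$ stay away from zero, so (6.2) is at least a fixed positive multiple of $\lambda^{-2}+(1-\lambda)^{-2}$. Therefore the minima converge, which proves (2.3).

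Finally, for $\alpha,\beta>0$,
$$\min_{0<x<g}\Big(\frac{\alpha}{x^{2}}+\frac{\beta}{(g-x)^{2}}\Big)=\frac{(\alpha^{1/3}+\beta^{1/3})^3}{g^2}.$$
In the first limit of (2.3), keep only the terms $j=k$ and $j=k+1$. In the second, replace $a_j$ by $a_k$ for $j\le k$ and by $a_{k+1}$ for $j>k$. Together with the monotonicity of $\kappa_i$, this gives (2.4). ∎

### 6.3. Proof of Theorem 2.3(a)

The map in question is $\Phi_J\circ\Phi_\emptyset^{-1}$. By Propositions 4.5 and 4.6 it is a real analytic local diffeomorphism.

The bounds in (2.4) are positive and independent of $g$. So if $\theta_i$ stays in a compact subset of $(0,1)$, then $g_i$ stays in a compact subset of $(0,\infty)$, whatever the other spacings are. The map is therefore proper, and Hadamard's theorem applies. ∎

## 7. Proof of Theorem 2.6

Let $F_i(z)=\int d\mu_i^*(y)/(z-y)$. On the real line, $\operatorname{Re}F_i$ denotes the principal value.

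### 7.1. Variational conditions

**Lemma 7.1.** *If $T<T_{\rm crit}(t)$, then in the interior of $\operatorname{supp}\mu_i^*$,*
$$2\sum_jc_{i,j}\operatorname{Re}F_j(x)=\frac1TV_i'(x). \tag{7.1}$$

*Proof.* All gaps are open, so $\Gamma_t$ consists of $N-1$ arcs. With their endpoints and mirror images they form disjoint Jordan curves $\mathcal C_1,\dots,\mathcal C_{N-1}$, where $z_t(\mathcal C_i)=\operatorname{supp}\mu_i^*$. These curves make up the level set $\chi=t$, and they cut the sphere into $N$ domains. Each domain contains an extremum of $\chi$, which is a node by Lemma 3.1. So each domain contains exactly one node.

We claim that $\mathcal C_i$ borders the domains of $u_{k(i)}$ and $v_{l(i)}$. This holds for $i=1$, since $\mathcal C_1$ is the only curve that meets $I_0$. Suppose it holds for $i$ and that step $i$ is vertical. Going along $I_i$ from $u_{k(i)}$ to $u_{k(i+1)}$, we cross $\mathcal C_i$ into the domain of $v_{l(i)}$ and leave it across $\mathcal C_{i+1}$. This gives the claim for $i+1$. A horizontal step is treated in the same way.

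On each domain $z_t$ has one simple pole and real boundary values. By the argument principle, it takes every value outside the image of the boundary exactly once. So $f$ defines an analytic function of $z$ on the plane slit along this image, and this function is bounded near the slits.

By (4.2), its boundary values from above and below are $\omega_t\pm\mathrm i\pi T\rho_t$ for the domain of $u_k$, and $\omega_t\mp\mathrm i\pi T\rho_t$ for the domain of $v_l$. Its behavior at infinity follows from $f=(z_t-X)/t=(Y-z_t)/(1-t)$. By the Sokhotski–Plemelj formula and Liouville's theorem, the functions for these two domains are
$$\frac{z-a_k}t-T\sum_{j:\,k(j)=k}F_j(z)\qquad\text{and}\qquad\frac{b_l-z}{1-t}+T\sum_{j:\,l(j)=l}F_j(z).$$
These are $T$ times the $\xi$-functions of [8]. For $(k,l)=(k(i),l(i))$, both have real part $\omega_t$ on $\operatorname{supp}\mu_i^*$. Equating the two gives (7.1). ∎

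### 7.2. Proof of parts (a) and (b)

(a) We use displacement convexity [17]. Let $\mu$ be an ordered vector, and let $x\mapsto x+\eta_i(x)$ be the non-decreasing map that carries $\mu_i^*$ to $\mu_i$. Since both vectors are ordered,
$$1+\frac{\eta_i(x)-\eta_j(y)}{x-y}\ge0$$
for $\mu_i^*\otimes\mu_j^*$-almost all $(x,y)$. The inequality $\log(1+\sigma)\le\sigma$ gives
$$E(\mu)-E(\mu^*)\ge-\sum_{i,j}c_{i,j}\iint\frac{\eta_i(x)-\eta_j(y)}{x-y}\,d\mu_i^*(x)\,d\mu_j^*(y)+\frac1T\sum_i\int\Big(V_i'\eta_i+\frac{\eta_i^2}{2t(1-t)}\Big)d\mu_i^* .$$

The double sum equals $2\sum_{i,j}c_{i,j}\int\eta_i\operatorname{Re}F_j\,d\mu_i^*$. For $i=j$ this follows by restricting to $|x-y|>\varepsilon$ and letting $\varepsilon\to0$. The limit is justified because the integrand is bounded below, $\eta_i$ is bounded, and the density is Hölder continuous.

By (7.1) the terms linear in $\eta$ cancel. So $E(\mu)>E(\mu^*)$ unless $\mu=\mu^*$. ∎

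(b) If $T>T_{\rm crit}(t)$, then some $\Lambda_{t,i}$ is empty. The supports of $\mu_i^*$ and $\mu_{i+1}^*$ then meet at a point $x_0$ near which $\rho_t$ is positive and analytic.

Suppose that $\mu^*$ is a minimizer. Small smooth displacements of $\mu_i^*$, supported slightly to the right of $x_0$, preserve the ordering. So (7.1) holds there. But as $x\downarrow x_0$,
$$\operatorname{Re}F_i(x)=\rho_t(x_0)\log(x-x_0)+O(1),\qquad F_{i+1}(x)=-\rho_t(x_0)\log(x-x_0)+O(1),$$
and the other $F_j$ stay bounded. Since $c_{i,i}=1$ and $c_{i,i+1}=1/2$, the left side of (7.1) is unbounded. This is a contradiction. ∎

### 7.3. Proof of part (c)

For small $\varepsilon>0$ take
$$X(w)=\frac{11}{w+\varepsilon}+\frac{\varepsilon}{w+1},\qquad Y(w)=-\frac{10}w-\frac{16}{w-1}.$$
The nodes are $v_2=-1$, $v_1=-\varepsilon$, $u_1=0$ and $u_2=1$. Choose $T$ so that the entries of $\Pi$ add up to $1$, and define $r_k,s_l,a_k,b_l$ as in Definition 4.1. Then
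$$T(s_1-r_1)=T(\Pi_{2,1}-\Pi_{1,2})=\frac{176}{(1+\varepsilon)^2}-10\varepsilon>0 .$$
So $G$ is connected, with edges $(1,1),(2,1),(2,2)$. We have $I_1=(0,1)$ and $I_2=(-1,-\varepsilon)$.

Let $t=1/2$. As $\varepsilon\to0$,
$$2z_t(w)\to\frac1w+\frac{16}{1-w},\qquad 2x_3(t)=X(1)+Y(-1)\to29 .$$
The derivative of the limit function is negative at $w=1/9$ and positive at $w=-1/2$. Its value at $w=1/9$ is $27$.

By (4.2), for small $\varepsilon$ both gaps are open, so $T<T_{\rm crit}(t)$. Moreover $z_t(1/9)$ lies in gap $1$, and $z_t(1/9)<x_3(t)$. Hence both $\mu_2^*$ and $\mu_3^*$ are supported strictly to the left of $x_3(t)$.

Now reflect $\mu_3^*$ in the point $x_3(t)$. This changes neither its logarithmic energy nor the integral of $V_3$. There is no interaction with $\mu_1^*$, because $c_{1,3}=0$. All distances to points of $\operatorname{supp}\mu_2^*$ increase strictly. So $E$ decreases strictly, and $\mu^*$ is not the minimizer among all vectors. ∎
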